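# Learning from Explanations That Are Partly Wrong

Claude

*Autonomous unpublished manuscript*

## Abstract

An inductive inference machine receives the graph of a function together with a partial explanation, which predicts some of the function's values. Jain and Sharma studied explanations that may be silent but are never wrong, and asked what happens when wrong predictions are allowed. This question is answered for machines that use the explanation as a subroutine. It is shown that, for every class of functions, an error of commission costs exactly two errors of omission. When experiments have a bounded number of outcomes, the learnable classes are shown to be exactly those that can be effectively covered by error-correcting codes of suitable distance. For experiments with $q$ outcomes, explanations can help a team of $k$ machines if and only if their accuracy exceeds $1/\min(q,k+1)$.

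Machines that may also inspect a program for the explanation are then considered. For every analytic class of functions, and relative to every sufficiently strong oracle, such inspection is shown to give no advantage. The results therefore carry over to the relativized model of Jain and Sharma. An example shows that the oracle cannot always be omitted.

# 1 Introduction

Suppose a scientist inherits a theory of some phenomenon and sets out to find a better one. On some experiments the old theory is right, on some it is silent, and on the rest it is wrong. The scientist can check it against each experiment that has been performed. The new theory, however, must also predict the experiments that have not been performed, and there the mistakes of the old theory are unmarked. How much is the old theory worth?

In Gold's model [Gol67], the phenomenon is a function $f$, and the scientist is a machine that reads the graph of $f$ and must converge to a program for it. Jain and Sharma [JS91] added the old theory, in the form of a program for a subfunction of $f$ whose domain has density at least $d$. They showed by examples that learning power increases strictly with $d$. They also pointed out that real theories make wrong predictions, and proposed the study of explanations that are right on a set of given density and arbitrary elsewhere.

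We determine the value of such explanations. We begin with machines that *call* the explanation: the machine and its conjectures may consult the explanation's predictions, and must work however those predictions are produced. The machines that establish the density hierarchy in [JS91] are of this kind.

Our first result is an exchange law. Explanations that are right with density at least $c$ and wrong with density at most $e$, where $c+e\le1$, suffice for exactly the same classes as error-free explanations of density $c-e$ (Theorem 1 and Corollary 1). Nothing is assumed about the class or the learning strategy. The law follows from a statement about arbitrary notions of size, so it holds under every recursive coding of the experiments.

We then treat the model proposed in [JS91], which has no separate bound on errors. If a class cannot be learned unaided, and the critical density of error-free explanations for it is $d$, then its critical accuracy is $(1+d)/2$ (Theorem 2). In particular, explanations guaranteed to be right only half of the time are useless.

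Theorem 3 says which classes can be learned. The examples in [JS91] are repetition codes, and we show that, for functions with a bounded number of values, codes can be extracted from every successful learner. Theorem 4 gives the exact accuracy at which explanations begin to help a team.

A machine in [JS91] may also *read* the program of the explanation. Theorem 5 shows that, for any analytic relation between phenomena and additional information, reading is no stronger than calling relative to every sufficiently strong oracle. This holds for teams of every size. Some such qualification is necessary, since a class designed around the programming system can violate the exchange law (Proposition 1).

We now note related work. The closest is that of Case, Kaufmann, Kinber and Kummer [CKKK97]. They supply the learner with frequency computations or with trees of bounded width, variation or rank. They compare frequency parameters, and determine the best probability of learning all recursive functions. Merkle and Stephan [MS04] characterize learning by isolated branches of trees, and Theorem 3 adds a notion of distance to that point of view. Royer [Roy86] and Fulk and Jain [FJ94] approximate the learner's output rather than its additional information. Astor, Hirschfeldt and Jockusch [AHJ19] compare omissions and errors of density zero, without a learner. Hoyrup and Rojas [HR17] show that, in deciding properties of a function, the advantage of having a program is a bound on Kolmogorov complexity; see also [Bra23].

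For a *given* finite code, it is classical that an error counts as two erasures [For66]. Here no code is given. Our proofs use locking sequences [BB75, Ful90], Smith's diagonalization against teams [Smi82], and a kernel construction from covering theorems for analytic sets [Sol94].

# 2 Notation

We follow [Rog67] for recursion theory. $\mathbb N$ is $\{0,1,2,\ldots\}$. The letters $f,g,h$ denote total functions on $\mathbb N$, not necessarily recursive, and $\mathcal C,\mathcal P$ denote classes of such functions. A function is *$q$-valued* if all its values are below $q$; the case $q=\infty$ is no restriction. The initial segment of $f$ of length $n$ is $f[n]$, and $\sqsubseteq$ means "is an initial segment of".

Partial functions $\eta,\theta$ are identified with their graphs, and $\eta|S$ is the restriction of $\eta$ to $S$. For $S\subseteq\mathbb N$, let
$$|S|_n=\operatorname{card}(S\cap[0,n)),\qquad \mathbf d(S)=\liminf_n |S|_n/n .$$
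When a target $f$ is understood, $\mathrm{Right}(\eta)$ is $\{x\mid\eta(x)=f(x)\}$, and $\mathrm{Wrong}(\eta)$ is the rest of the domain of $\eta$.

A *text* for $\eta$ is an infinite sequence $t$ of pairs and pause symbols $\#$ whose set of pairs, $\mathrm{content}(t)$, is $\eta$. A *segment* is a finite initial segment of a text, so its content is single-valued. The letters $\sigma,\tau$ denote segments. Right and Wrong are applied to texts and segments through their contents.

$\varphi_i^X$ is the partial function computed by program $i$ with oracle $X$. For a segment $\tau$, the function $\varphi_i^\tau$ consists of the computations whose queries stay within $\tau$. An *enumeration operator* $\Gamma$ is an r.e. set of rules, each deriving a pair from a finite set of pairs. $\Gamma(\theta)$ is the set of pairs derived from finite subsets of $\theta$.

Suppose a property of finite objects is co-r.e. in a machine's input and holds of some object. The machine can then *find such an object in the limit*, by always choosing the first one not yet refuted.

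The symbol $\blacksquare$ ends the proof of a theorem, and $\square$ ends any other proof.

# 3 Explanations as Subroutines

## 3.1 Inference Paradigms

**Definition 1** [Gol67, Smi82] An *ordinary machine* $\mathbf L$ is a total recursive map on finite sequences. It *identifies* $f$ iff $\mathbf L(f[n])$ converges to an $i$ with $\varphi_i=f$. $\mathbf{Ex}$ is the collection of classes identified by a single ordinary machine. A *team* succeeds on an input iff at least one member does.

No finite team identifies all recursive functions [Smi82]. By passing to characteristic functions of graphs, the same holds for the 2-valued recursive functions.

**Definition 2** Let $c,d,e\in[0,1]$. As an explanation of $f$, a partial function $\eta$ is

(a) *$d$-conforming* [JS91] iff $\mathbf d(\mathrm{Right}(\eta))\ge d$ and $\mathrm{Wrong}(\eta)=\emptyset$;

(b) *$(c,e)$-conforming* iff $\mathbf d(\mathrm{Right}(\eta))\ge c$ and $|\mathrm{Wrong}(\eta)|_n\le en+O(1)$;

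(c) *$c$-accurate* iff $\mathbf d(\mathrm{Right}(\eta))\ge c$.

**Definition 3** A *reader* is a total recursive map $\mathbf M(p,f[n])$. It identifies $\mathcal C$ from explanations of a given kind iff it converges to a program for $f$ whenever $f\in\mathcal C$ and $\varphi_p$ is such an explanation of $f$. For $d$-conforming explanations this is the criterion $\mathbf{Ap}^d\mathbf{Ex}$ of [JS91].

**Definition 4**

(a) A *caller* is a total recursive map $\mathbf M(f[n],t[n])$. It *succeeds* on $(f,t)$ iff its conjectures converge to an $i$ with $\varphi_i^t=f$.

(b) A caller identifies $\mathcal C$ from explanations of a given kind iff it succeeds on $(f,t)$ whenever $f\in\mathcal C$ and $t$ is a text, recursive or not, for such an explanation of $f$.

(c) $\mathbf{Om}^d$, $\mathbf{Err}^{c,e}$ and $\mathbf{Acc}^c$ are the collections of classes that a caller can identify from $d$-conforming, $(c,e)$-conforming and $c$-accurate explanations, respectively.

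Running a program on all inputs produces a text, so every caller yields a reader. Like a program, a text never announces that a prediction is missing.

We may assume that callers are *cautious*: whenever $\mathbf M$ converges on any pair $(f,t)$ to $i$, we have $\varphi_i^t\subseteq f$. To arrange this, take an injective padding function. Replace the $n$-th conjecture $i$ by $\mathrm{pad}(i,n+1)$ if $n$ steps of computation reveal a conflict between $\varphi_i^{t[n]}$ and $f[n]$, and by $\mathrm{pad}(i,0)$ otherwise. This preserves success.

For fixed $f$, write $\mathbf M(\tau)$ for $\mathbf M(f[n],\tau)$, where $n$ is the length of $\tau$.

**Definition 5** (Based on [BB75, Ful90]) Let $T$ be a set of segments extending $\sigma$ that contains $\sigma$ and is closed under appending $\#$. $\mathbf M$ is *locked at $\sigma$ on $T$* iff $\mathbf M(\tau)=\mathbf M(\sigma)$ for all $\tau\in T$.

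If $T$ is decidable from $f$, then being locked is co-r.e. in $f$.

**Lemma 1** *If $\mathbf M$ is locked at $\sigma$ on $T$, then $\varphi^\tau_{\mathbf M(\sigma)}\subseteq f$ for all $\tau\in T$.*

**Proof of Lemma 1:** On the text $\tau\#\#\cdots$, the cautious caller $\mathbf M$ converges to $\mathbf M(\sigma)$. $\square$

## 3.2 Exchanging Errors for Omissions

We first state the exchange law without reference to density.

**Definition 6**

(a) A *size notion* is a family $\mathcal A$ of subsets of $\mathbb N$ that contains $\mathbb N$ and is closed under supersets and finite changes.

(b) A *budget* is a nonempty family $\mathcal E$ such that a set belongs to $\mathcal E$ iff all its finite subsets do, and such that membership of finite sets is decidable.

(c) $\mathcal A-\mathcal E$ denotes the size notion $\{S\mid S\cup E\in\mathcal A\text{ for some }E\in\mathcal E\}$.

(d) $\mathcal E$ is *compatible* with $\mathcal A$ iff the following conditions hold.

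1. The complement of every member of $\mathcal E$ is in $\mathcal A$.
2. If $D,E\in\mathcal E$ and $D$ is finite, then $D\cup(E\setminus[0,n))\in\mathcal E$ for some $n$.

(e) $\eta$ is an *$(\mathcal A,\mathcal E)$-explanation* of $f$ iff $\mathrm{Right}(\eta)\in\mathcal A$ and $\mathrm{Wrong}(\eta)\setminus[0,n)\in\mathcal E$ for some $n$.

A budget is closed under subsets and is a compact subset of $2^{\mathbb N}$.

**Definition 7** An enumeration operator $\Gamma$ *decodes $f$ from* a size notion $\mathcal B$ iff $\Gamma(f|S)=f$ for every $S\in\mathcal B$.

Such an operator satisfies $\Gamma(\theta)\subseteq\Gamma(f)=f$ for every $\theta\subseteq f$.

**Theorem 1** *Let $\mathcal E$ be compatible with $\mathcal A$, and let $\mathcal B=\mathcal A-\mathcal E$. For every class $\mathcal C$ the following are equivalent.*

*(a) Some caller identifies $\mathcal C$ from $(\mathcal A,\mathcal E)$-explanations.*

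*(b) Some caller identifies $\mathcal C$ from error-free explanations with domain in $\mathcal B$.*

*(c) Some ordinary machine converges, on each $f\in\mathcal C$, to an index of an operator that decodes $f$ from $\mathcal B$.*

Theorem 1 says that permitting errors on a set from $\mathcal E$ has the same effect as deleting a set from $\mathcal E$ from the right predictions. The proof uses two lemmas. The first turns tolerance of errors into permission to guess missing values. The second corrects errors by trying every possible way of deleting them.

For a budget $\mathcal E$, put
$$T(\sigma,\mathcal E)=\{\tau\sqsupseteq\sigma\mid \mathrm{Wrong}(\tau)\setminus\mathrm{Wrong}(\sigma)\in\mathcal E\}.$$

**Lemma 2** *Suppose $\mathbf M$ is locked at $\sigma$ on $T(\sigma,\mathcal E)$. Suppose also that it succeeds on $(f,t)$ for every text $t\sqsupseteq\sigma$ with $\mathrm{Right}(t)\in\mathcal A$ and $\mathrm{Wrong}(t)=\mathrm{Wrong}(\sigma)$. Then an operator decoding $f$ from $\mathcal A-\mathcal E$ can be computed from $\sigma$, $\mathbf M(\sigma)$ and a decision procedure for $\mathcal E$.*

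**Proof of Lemma 2:** Let $i=\mathbf M(\sigma)$. Let $\Gamma(\theta)$ be the union of the $\varphi_i^\tau$ over all segments $\tau\sqsupseteq\sigma$ such that
$$\operatorname{domain}\bigl(\mathrm{content}(\tau)\setminus(\mathrm{content}(\sigma)\cup\theta)\bigr)\in\mathcal E. \tag{1}$$
Condition (1) is monotone in $\theta$ and depends on a finite part of $\theta$. So $\Gamma$ is an enumeration operator.

If $\theta\subseteq f$, then every $\tau$ satisfying (1) lies in $T(\sigma,\mathcal E)$. Lemma 1 gives $\Gamma(\theta)\subseteq f$.

Now suppose $S\cup E\in\mathcal A$ with $E\in\mathcal E$. Form a text $t$ by following $\sigma$ with the pairs $(x,f(x))$ for those $x\in S\cup E$ not assigned a value in $\sigma$. By hypothesis $\mathbf M$ succeeds on $(f,t)$, and since it is locked, $\varphi_i^t=f$. Every $\tau$ with $\sigma\sqsubseteq\tau\sqsubseteq t$ satisfies (1) for $\theta=f|S$. Hence $\Gamma(f|S)=f$. $\square$

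**Lemma 3** *From $\Gamma$, $n$ and a decision procedure for $\mathcal E$, one can compute a program $i$ with the following property. If $\Gamma$ decodes $f$ from $\mathcal A-\mathcal E$, and $t$ is a text with $\mathrm{Right}(t)\in\mathcal A$ and $\mathrm{Wrong}(t)\setminus[0,n)\in\mathcal E$, then $\varphi_i^t=f$.*

**Proof of Lemma 3:** Let $\eta_s$ be $\mathrm{content}(t[s])$ restricted to $[n,\infty)$. On input $x$, program $i$ searches for $s$ and $y$ such that
$$(x,y)\in\Gamma\bigl(\eta_s|(\mathbb N\setminus E)\bigr)\quad\text{for every }E\in\mathcal E\text{ with }E\subseteq\operatorname{domain}(\eta_s), \tag{2}$$
and outputs $y$. This is a finite conjunction of r.e. conditions. Taking $E=\mathrm{Wrong}(\eta_s)$ shows that any output equals $f(x)$.

To see that the search ends, let $A=\mathrm{Right}(t)\setminus[0,n)$. For each $E\in\mathcal E$ we have $A\setminus E\in\mathcal A-\mathcal E$. So there is a finite $K_E\subseteq A\setminus E$ with $(x,f(x))\in\Gamma(f|K_E)$. The open sets $\{E'\mid E'\cap K_E=\emptyset\}$ cover the compact space $\mathcal E$, and finitely many of them suffice. Once the corresponding sets $K_E$ lie in the domain of $\eta_s$, condition (2) holds with $y=f(x)$. $\square$

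**Proof of Theorem 1:** (a) implies (c). Let $\mathbf M$ be the caller, and fix $f\in\mathcal C$. We claim that there is a $\sigma$ with $\mathrm{Wrong}(\sigma)\in\mathcal E$ at which $\mathbf M$ is locked on
$$\{\tau\sqsupseteq\sigma\mid\mathrm{Wrong}(\tau)\in\mathcal E\}. \tag{3}$$
Otherwise, build a text by alternating two steps. First force a mind change while keeping the wrong set in $\mathcal E$. Then append $(x,f(x))$ for the least $x$ not yet assigned a value. The resulting explanation is total and its wrong set is in $\mathcal E$. By compatibility its right set is in $\mathcal A$. But $\mathbf M$ diverges on this text, a contradiction.

An ordinary machine can therefore find such a $\sigma$ in the limit, together with $\mathbf M(\sigma)$ and $D=\mathrm{Wrong}(\sigma)$. The set (3) is $T(\sigma,\mathcal E')$ for the budget $\mathcal E'=\{E\mid D\cup E\in\mathcal E\}$. The second compatibility condition gives $\mathcal A-\mathcal E'=\mathcal B$. Lemma 2 now supplies the operator.

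(b) implies (c). Repeat this argument with the size notion $\mathcal B$ and the budget $\{\emptyset\}$. Only error-free texts occur.

(c) implies (a). The caller finds in the limit the operator $\Gamma$ and an $n$ with $\mathrm{Wrong}(t)\setminus[0,n)\in\mathcal E$. The latter condition is co-r.e. in $(f,t)$. It conjectures the program of Lemma 3.

(c) implies (b). The caller conjectures a program that applies $\Gamma$ to the content of its text. $\blacksquare$

We now specialize to density. For real $c\le1$ and rational $e\ge0$, let
$$\mathcal A_c=\{S\mid\mathbf d(S)\ge c\},\qquad \mathcal E_e=\{E\mid |E|_n\le en\text{ for all }n\}.$$
The $(\mathcal A_c,\mathcal E_e)$-explanations are exactly the $(c,e)$-conforming ones. Indeed, if $|E|_n\le en+b$ for all $n$, with $b\in\mathbb N$, then deleting the first $b$ elements of $E$ leaves a member of $\mathcal E_e$.

**Lemma 4** *$\mathcal A_c-\mathcal E_e=\mathcal A_{c-e}$. If $c+e\le1$, then $\mathcal E_e$ is compatible with $\mathcal A_c$.*

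**Proof of Lemma 4:** The inclusion from left to right is immediate. Conversely, let $\mathbf d(S)\ge c-e$. Examine the numbers $x\notin S$ in increasing order, and put $x$ into $E$ if $|E|_x+1\le e(x+1)$. Then $E\in\mathcal E_e$.

Given $n$, either $[0,n)\subseteq S\cup E$ or there is a largest $m<n$ outside $S\cup E$. In the latter case $|E|_m>em-1$. Also $|S|_m\ge(c-e)m-o(n)$, uniformly for $m\le n$. Hence
$$|S\cup E|_n\ge |S|_m+(em-1)+(n-m-1)\ge cm+(n-m)-o(n)\ge cn-o(n).$$

If $c+e\le1$, complements of members of $\mathcal E_e$ have density at least $1-e\ge c$. For the second compatibility condition, choose $n$ above all elements of $D$ and so large that either $E\subseteq[0,n)$ or $|E|_n\ge\operatorname{card}(D)$. $\square$

**Corollary 1** *Let $c,c'\in[0,1]$, and let $e,e'\ge0$ be rational, with $c+e\le1$ and $c'+e'\le1$.*

*(a) $\mathbf{Err}^{c,e}=\mathbf{Om}^{c-e}$ if $c>e$, and $\mathbf{Err}^{c,e}=\mathbf{Om}^0=\mathbf{Ex}$ if $c\le e$.*

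*(b) $\mathbf{Err}^{c,e}\subseteq\mathbf{Err}^{c',e'}$ iff $\max(c-e,0)\le\max(c'-e',0)$.*

**Proof of Corollary 1:** Part (a) follows from Theorem 1 and Lemma 4, since an operator that decodes $f$ from $\mathcal A_0$ satisfies $\Gamma(\emptyset)=f$.

For (b), it remains to separate $\mathbf{Om}^d$ from $\mathbf{Om}^{d'}$ when $d<d'$. Theorem 3 of [JS91] gives a class in $\mathbf{Ap}^{d'}\mathbf{Ex}\setminus\mathbf{Ap}^d\mathbf{Ex}$. The machine in that proof only calls its explanation, and its correctness does not depend on the explanation being recursive. $\square$

With $c=1-u-e$, part (a) says that omissions at rate $u$ together with errors at rate $e$ are worth the same as omissions at rate $u+2e$. Recursive permutations of $\mathbb N$ preserve Definition 6, so this law holds under every recursive coding of the experiments.

## 3.3 Unrestricted Errors

We turn to the model proposed at the end of [JS91].

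**Theorem 2** *Let $c\in[0,1]$. A class $\mathcal C$ is in $\mathbf{Acc}^c$ iff some ordinary machine converges, on each $f\in\mathcal C$, to a rational $e>1-c$ and an index of an operator that decodes $f$ from $\mathcal A_{c-e}$. Consequently:*

*(a) If $c\le1/2$, then $\mathbf{Acc}^c=\mathbf{Ex}$.*

*(b) If $c>1/2$, then $\bigcup_{0\le d<2c-1}\mathbf{Om}^d\subseteq\mathbf{Acc}^c\subseteq\mathbf{Om}^{2c-1}$.*

**Proof of Theorem 2:** Suppose such a machine exists. The wrong set of a $c$-accurate explanation has upper density at most $1-c<e$. So a caller can find in the limit an $n$ with $\mathrm{Wrong}(t)\setminus[0,n)\in\mathcal E_e$, and then apply Lemmas 3 and 4.

Conversely, let $\mathbf M$ witness $\mathcal C\in\mathbf{Acc}^c$, and fix $f\in\mathcal C$. We claim that $\mathbf M$ is locked at some $\sigma$ on $T(\sigma,\mathcal E_e)$ for some rational $e>1-c$.

Suppose not, and take rationals $e_1>e_2>\cdots$ converging to $1-c$. Build a text in stages. At stage $j$, append right pairs until the domain is an interval $[0,n_j)$, chosen so large that $n_j>n_{j-1}$ and at most $n_j/j$ errors have been made. Then force a mind change by an extension whose set of new errors is in $\mathcal E_{e_j}$.

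The resulting explanation is total. For $n_j\le n\le n_{j+1}$ it has at most $n_j/j+e_jn$ errors below $n$. So it is $c$-accurate, although $\mathbf M$ diverges on it. This proves the claim. An ordinary machine finds such a pair $(\sigma,e)$ in the limit and applies Lemmas 2 and 4.

Since $c-e<2c-1$, we obtain (a) and the second inclusion in (b). For the first inclusion, choose a rational $e$ with $1-c<e\le c-d$ and use Theorem 1. $\blacksquare$

Call $\inf\{d\mid\mathcal C\in\mathbf{Om}^d\}$ the *critical density* of $\mathcal C$, and $\inf\{c\mid\mathcal C\in\mathbf{Acc}^c\}$ its *critical accuracy*. Take $\inf\emptyset=1$.

**Corollary 2** *If $\mathcal C\notin\mathbf{Ex}$ has critical density $d$, then its critical accuracy is $(1+d)/2$.*

## 3.4 Learnable Classes and Codes

**Definition 8** Let $\mathcal B$ be a size notion. A set $F$ of functions is a *$\mathcal B$-code for $\mathcal C$* iff, whenever $f\in\mathcal C\cap F$ and $h\in F\setminus\{f\}$, the set $\{x\mid f(x)=h(x)\}$ is not in $\mathcal B$.

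For $\mathcal B=\mathcal A_d$, this says that $f$ differs from every other member of $F$ on a set of upper density greater than $1-d$.

**Theorem 3** *Let $q$ be finite, let $\mathcal C$ be a class of $q$-valued functions, and let $\mathcal B$ be a size notion. A caller identifies $\mathcal C$ from error-free explanations with domain in $\mathcal B$ iff there is a uniformly recursive sequence of $q$-ary trees whose sets of infinite branches cover $\mathcal C$ and are all $\mathcal B$-codes for $\mathcal C$.*

Together with Corollary 1, this shows that omissions at rate $u$ and errors at rate $e$ can be overcome exactly when the class has an effective cover by codes of distance greater than $u+2e$.

**Proof of Theorem 3:** We use condition (c) of Theorem 1, with the budget $\{\emptyset\}$.

Suppose $\mathbf L$ satisfies that condition. For each $q$-ary string $\rho$, let $\Gamma_\rho$ be the operator with index $\mathbf L(\rho)$. Let $F_\rho$ consist of the $q$-valued $h\sqsupseteq\rho$ such that $\mathbf L$ makes no mind change on $h$ after $\rho$ and $\Gamma_\rho(h)\subseteq h$. Nonmembership in $F_\rho$ is witnessed by a finite computation on an initial segment of $h$. So the $F_\rho$ are the branch sets of uniformly recursive trees, and they cover $\mathcal C$.

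If $f\in\mathcal C\cap F_\rho$, then $\Gamma_\rho$ decodes $f$ from $\mathcal B$. If $h\in F_\rho$ agrees with $f$ on a set $S\in\mathcal B$, then
$$f=\Gamma_\rho(f|S)\subseteq\Gamma_\rho(h)\subseteq h,$$
so $h=f$.

Conversely, let $F_0,F_1,\ldots$ be such a cover. Find in the limit an $i$ with $f\in F_i$. Let $\Gamma_i$ derive $(x,y)$ from a finite $\theta$ iff every $h\in F_i$ containing $\theta$ has $h(x)=y$. These rules are r.e. by König's lemma. For $S\in\mathcal B$, the only member of $F_i$ containing $f|S$ is $f$. Compactness therefore gives $\Gamma_i(f|S)=f$. $\blacksquare$

## 3.5 Teams

An explanation that is useless to one scientist may be useful to several. The next theorem gives the exact boundary.

**Theorem 4** *Let $k\ge1$, $2\le q\le\infty$, and $r=\min(q,k+1)$.*

*(a) Let $c\le1/r$. If a team of $k$ callers identifies a class of $q$-valued functions from $c$-accurate explanations, then a team of $k$ ordinary machines identifies that class.*

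*(b) Let $1/r<c\le1$. Some class of $q$-valued recursive functions is identified by a team of $k$ callers from $c$-accurate explanations, but by no finite team of ordinary machines.*

**Proof of Theorem 4:** Claims 1 and 2 together give (a).

**Claim 1** *The conclusion of (a) holds if $c\le1/(k+1)$.*

**Proof of Claim 1:** Fix $f$ in the class. For $0\le j\le k$, let $A_j$ be the residue class of $j$ modulo $k+1$. Let $T_j(\sigma)$ consist of the segments $\tau\sqsupseteq\sigma$ in which every new pair $(x,y)$ satisfies
$$x\in A_0\cup\cdots\cup A_{j-1},\quad\text{or}\quad x\in A_j\text{ and }y=f(x).$$
Then $T_{j-1}(\sigma)\subseteq T_j(\sigma)$, and $T_j(\tau)\subseteq T_j(\sigma)$ for $\tau\in T_j(\sigma)$. Let $m_j$ be the maximum, over all $\sigma$, of the number of team members locked at $\sigma$ on $T_j(\sigma)$.

Suppose $\sigma$ attains this maximum. The locked members remain locked at every $\tau\in T_j(\sigma)$ on $T_j(\tau)$, so no other member is locked there. We can therefore extend $\sigma$ within $T_j(\sigma)$ to a text that makes every other member diverge and lists $f$ on almost all of $A_j$. This text is $c$-accurate, so the team succeeds on it. Thus:

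> $(*)$ If $\sigma$ attains $m_j$, then one of its locked members succeeds on a text extending $\sigma$ whose longer initial segments all lie in $T_j(\sigma)$.

In particular $m_k\ge1$. Let $j$ be least such that $m_j\ge k+1-j$. Since $m_0\le k$, we have $j\ge1$. By minimality, $m_{j-1}\le k+1-j$.

We use one ordinary machine for each possible value $j\in\{1,\ldots,k\}$. It finds in the limit a segment $\sigma$ and a set $J$ of $k+1-j$ members locked at $\sigma$ on $T_j(\sigma)$. It conjectures the following program.

> On input $x$, search for $\mathbf M\in J$ and a segment $\tau\sqsupseteq\sigma$, with all its new arguments in $A_0\cup\cdots\cup A_{j-1}$, such that $\varphi^\tau_{\mathbf M(\sigma)}(x)$ converges. Output that value.

The search makes no reference to $f$. Every $\tau$ searched lies in $T_j(\sigma)$, so every output is right by Lemma 1. The members of $J$ are also locked on $T_{j-1}(\sigma)$. For the value of $j$ chosen above, it follows that $\sigma$ attains $m_{j-1}$ and that $J$ is its whole set of locked members. By $(*)$ for $j-1$, the search ends on every input. $\square$

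**Claim 2** *The conclusion of (a) holds if $q$ is finite and $c\le1/q$.*

**Proof of Claim 2:** We use majority voting, as in the theory of probabilistic inference [Pit89]. Fix $f$ in the class. Let $t$ be the random text $(0,y_0),(1,y_1),\ldots$, where the $y_x$ are independent and uniform below $q$. Almost surely $t$ is $c$-accurate. Let $j\ge1$ be largest such that, with positive probability, at least $j$ members converge on $(f,t)$.

By countable additivity and the Lebesgue density theorem, there are a set $J$ of $j$ members and a segment $\sigma$ of positive probability with the following property. Conditional on $\sigma$, the event $K$ that no member of $J$ changes its mind after $\sigma$ has probability at least $2/3$. This probability is the limit of a nonincreasing sequence of rationals computable from $f$. So the $j$-th ordinary machine can find such a pair $(J,\sigma)$ in the limit.

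On input $x$, its conjectured program searches for a $y$ such that, with conditional probability greater than $1/2$, some $\mathbf M\in J$ has $\varphi^t_{\mathbf M(\sigma)}(x)=y$. This is an r.e. condition.

By caution, no wrong value is produced on $K$, so each wrong $y$ has probability at most $1/3$. By the maximality of $j$, on almost all of $K$ the successful member belongs to $J$. So $f(x)$ has probability at least $2/3$, and the program computes $f$. $\square$

**Claim 3** *Part (b) holds.*

**Proof of Claim 3:** We construct an $r$-valued class identified by $r-1$ callers. List all maps $\chi:\{0,1\}^m\to\{0,\ldots,r-1\}$, in order of increasing $m$. Partition $\mathbb N$ recursively into consecutive intervals $B_\chi$, one for each map, such that $\operatorname{card}(B_\chi)/(1+\max B_\chi)$ tends to $1$.

For a 2-valued recursive $g$, let $\hat g$ have the constant value $\chi(g[m])$ on $B_\chi$. The functions $g$ and $\hat g$ are uniformly computable from one another. So no finite team of ordinary machines identifies all the $\hat g$.

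Let $t$ be a text for a $c$-accurate explanation $\eta$ of $\hat g$. Call a value *popular* in $B_\chi$ if $\eta$ takes it on more than a fraction $1/r$ of $B_\chi$. Each interval has at most $r-1$ popular values. Since $c>1/r$, the right value is popular in all but finitely many intervals.

Call $\rho\in\{0,1\}^m$ a *candidate* if $\chi(\rho)$ is popular in $B_\chi$ for every $\chi$ with domain $\{0,1\}^m$. The candidates can be enumerated from $t$, and $g[m]$ is a candidate for all large $m$. There are at most $r-1$ candidates of each length, because any $r$ strings receive distinct values under some $\chi$.

Let $w_s$ be the maximum, over $m\ge s$, of the number of candidates of length $m$ extending $g[s]$. This sequence is nonincreasing, and its limit $j$ lies in $\{1,\ldots,r-1\}$. Consider the following program $P_{j,s}$, which has oracle $t$ and has $g[s]$ built in.

> On input $x$, search for $j$ distinct candidates of a common length $m>\max(s,x)$ that extend $g[s]$ and have the same bit at position $x$. Output that bit.

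For every $s$ this program is total, because $w_{\max(s,x)+1}\ge j$. For large $s$ we have $w_s=j$, and $g[m]$ is a candidate for all $m\ge s$. The $j$ candidates found must then include $g[m]$, so $P_{j,s}$ computes $g$.

We use one caller for each possible $j$. It recovers $g$ from its data and finds in the limit an $s$ such that $P_{j,s}$ gives no wrong output. It conjectures the corresponding program for $\hat g$. The caller with the right $j$ succeeds. $\square$

This completes the proof of Theorem 4. $\blacksquare$

# 4 Explanations as Programs

## 4.1 Inference Relative to an Oracle

In this section the additional information may be of any kind. It is specified by a set $Z\subseteq\mathbb N^{\mathbb N}\times\mathbb N^{\mathbb N}$, where $(f,t)\in Z$ means that $t$ is admissible information about $f$. Texts are coded as members of $\mathbb N^{\mathbb N}$.

A set is *analytic* if it is empty or a continuous image of $\mathbb N^{\mathbb N}$. Borel sets are analytic, and so is the intersection of an analytic set with a Borel set.

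**Definition 9**

(a) An *$X$-caller* is a caller that is recursive in $X$ and whose conjectures have access to both $X$ and $t$. The set $Z$ is *$k$-callable* iff, for some $X$, a team of $k$ $X$-callers succeeds on every pair in $Z$. Only $\emptyset$ is $0$-callable.

(b) A *$Y$-reader* is a reader that is recursive in $Y$. A team of $Y$-readers *identifies $Z$* iff, whenever $(f,t)\in Z$, $f$ is $Y$-recursive and $\varphi_p^Y=t$, some member converges on $(p,f)$ to an $i$ with $\varphi_i^Y=f$.

Part (b) is the model of [JS91] in a programming system with $Y$ as an additional primitive.

## 4.2 Reading versus Calling

**Theorem 5** *Let $Z$ be analytic and let $k\ge1$. There is an $X$ such that, for every $Y\ge_T X$, some team of $k$ $Y$-readers identifies $Z$ iff $Z$ is $k$-callable.*

The readers may depend on $Y$ in any way, and they need only handle the countably many $Y$-recursive pairs. The callers must handle all of $Z$.

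**Proof of Theorem 5:** If $X$-callers succeed on $Z$, then $Y$-readers can simulate them for every $Y\ge_T X$. It remains to defeat the readers when $Z$ is not $k$-callable.

For a closed set $F$ of pairs and $x\in\mathbb N$, let $F^x$ consist of the $(f,t)\in F$ for which no initial segment of $t$ determines the value at $x$ within $F$. That is, for every $n$ there are $(h,u),(h',u')\in F$ with
$$u[n]=u'[n]=t[n]\quad\text{and}\quad h(x)\ne h'(x).$$
The set $F^x$ is closed. Call $F$ *good* for $Z$ and $k$ if $Z\cap F^x$ is $(k-1)$-callable for every $x$.

**Claim 4** *If countably many good closed sets cover $Z$, then $Z$ is $k$-callable.*

**Proof of Claim 4:** Let the sets be $F_0,F_1,\ldots$. Choose an oracle that codes:

- trees for all the $F_i$ and $F_i^x$;
- which values are determined within $F_i$ by each finite sequence;
- the oracles and programs of teams for all the $Z\cap F_i^x$.

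The first caller finds in the limit an $i$ with $(f,t)\in F_i$. On input $x$, its conjecture reads $t$ until the value at $x$ is determined within $F_i$, and outputs that value. This caller succeeds if $(f,t)$ lies in none of the sets $F_i^x$.

The other $k-1$ callers find in the limit the first pair $(i,x)$ with $(f,t)\in F_i^x$, if there is one. They then simulate the team for $Z\cap F_i^x$. $\square$

A *box* is a pair $(\alpha,\beta)$ of finite sequences, identified with the clopen set of pairs extending it.

A *$k$-adversary for $Z$* is a procedure with a fixed oracle $X$ that behaves as follows. Fix any $Y\ge_T X$. Given programs for $k$ total $Y$-recursive ordinary machines, it enumerates boxes $(\alpha_s,\beta_s)$, recursively in $Y$ and uniformly in the programs. Each box meets $Z$, and $\beta_0\sqsubseteq\beta_1\sqsubseteq\cdots$. Moreover, there is a $Y$-recursive $f$ such that:

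1. $t=\bigcup_s\beta_s$ is infinite and $(f,t)\in Z$;
2. every initial segment of $f$ is an initial segment of some $\alpha_s$;
3. none of the $k$ machines converges on $f$ to a $Y$-program for $f$.

Thus the adversary may withdraw the data $\alpha_s$, but it never withdraws the additional information $\beta_s$.

**Claim 5** *Every analytic set that is not $k$-callable has a $k$-adversary.*

**Proof of Claim 5:** We use induction on $k$. If $k=0$, the set is nonempty. Let $X$ compute one of its points, and enumerate the initial segments of that point.

Let $k\ge1$, and let $\pi$ map $\mathbb N^{\mathbb N}$ continuously onto the given set $Z$. Call a set *small* if it is covered by countably many good closed sets. By Claim 4, $Z$ is not small.

For a string $w$, let $[w]$ be its set of infinite extensions. Call $w$ *live* if $\pi([w])$ is not small. Let $W$ be the set of sequences all of whose initial segments are live. For live $w$, let $F_w$ be the closure of $\pi([w]\cap W)$.

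The set $\pi([w]\setminus W)$ is contained in a countable union of small sets. So $\pi([w]\cap W)$ is not small, and $F_w$ is not good. Choose $x_w$ such that
$$Z_w=Z\cap F_w^{x_w}$$
is not $(k-1)$-callable. This set is analytic, so by induction it has a $(k-1)$-adversary.

Let $X$ code the live strings, the numbers $x_w$, these adversaries with their oracles, and the relations "$b$ meets $F_w$" and "$F_w\subseteq b$" for boxes $b$.

Our adversary works in phases, attacking the $k$ machines in cyclic order. Each phase starts with a live $w$ and a box $b=(\alpha,\beta)$ containing $F_w$. Initially all three strings are empty. A phase attacking $\mathbf L$ runs as follows.

> **Step 1.** Enumerate $b$, and put $i=\mathbf L(\alpha)$.
>
> **Step 2.** Run the adversary for $Z_w$ against the other $k-1$ machines. Intersect each of its boxes with $b$, and enumerate the resulting boxes $(\alpha_s,\beta_s)$. Stop at the first $s$ for which one of the following holds.
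>
> (i) $\mathbf L$ changes its mind between $\alpha$ and $\alpha_s$. In this case let $b'=(\alpha_s,\beta_s)$.
>
> (ii) $\varphi_i^Y(x_w)$ converges within $s$ steps, say to $y$. In this case find a box $b'=(\alpha',\beta_s)$ meeting $F_w$, where $\alpha'\sqsupseteq\alpha$ has a value other than $y$ at $x_w$.
>
> **Step 3.** Find a live $w'$ properly extending $w$, and a box $b''$ properly extending $b'$ in both coordinates, with $F_{w'}\subseteq b''$. Start the next phase with $w'$ and $b''$.

We first check that the searches end. Since $Z_w\subseteq b$, each box in Step 2 still meets $Z_w$. In case (ii), the definition of $F_w^{x_w}$ gives two points of $F_w$ whose second coordinates extend $\beta_s$ and whose first coordinates differ at $x_w$. Both points lie in $b$, and one of them supplies $\alpha'$.

In either case the open set $b'$ meets $F_w$. So it contains $\pi(z)$ for some $z\in[w]\cap W$. Take a longer box $b''$ around $\pi(z)$. By continuity, a sufficiently long initial segment $w'$ of $z$ satisfies $\pi([w'])\subseteq b''$. Since $b''$ is closed, $F_{w'}\subseteq b''$. Thus Step 3 ends.

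Every enumerated box meets $Z$, and the second coordinates form a chain. There are two cases.

*Case 1: There are infinitely many phases.* The strings $w$ converge to some $z\in W$. The point $(f,t)=\pi(z)\in Z$ lies in the starting box of every phase. So it is the union of those boxes, and it is $Y$-recursive. Each machine is attacked infinitely often. In each attack, its conjecture at $\alpha$ is either changed later on $f$ or made wrong at $x_w$. Hence no machine identifies $f$.

*Case 2: Some phase never ends.* Take the pair $(f,t)\in Z_w$ supplied by the adversary running in that phase. The other $k-1$ machines fail on $f$. Since (i) never occurs, and every initial segment of $f$ appears in some $\alpha_s$, the machine $\mathbf L$ converges on $f$ to $i$. Since (ii) never occurs, $\varphi_i^Y$ is not total. Hence $\mathbf L$ fails as well.

Conditions 1–3 hold in both cases. $\square$

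Now let $Z$ be analytic and not $k$-callable. Let $X$ be the oracle of a $k$-adversary, let $Y\ge_T X$, and let $\mathbf M_1,\ldots,\mathbf M_k$ be $Y$-readers. For each $p$, run the adversary against the machines $\mathbf M_j(p,\cdot)$. This produces a sequence $t_p$ that is $Y$-recursive uniformly in $p$.

By the recursion theorem, there is a $p$ with $\varphi_p^Y=t_p$. The adversary supplies a $Y$-recursive $f$ with $(f,t_p)\in Z$ such that every reader fails on $(p,f)$. $\blacksquare$

For a class $\mathcal P$, let $\mathcal P_Y$ be the set of its $Y$-recursive members.

**Corollary 3** *Let $\mathcal P$ be analytic. There is an $X$ such that the following hold for all $Y\ge_T X$. Identification here is by $Y$-readers that receive $Y$-programs for explanations, and the parameters $c,d,e\in[0,1]$ are rational.*

*(a) If $c+e\le1$, then $\mathcal P_Y$ is identifiable from $(c,e)$-conforming explanations iff it is identifiable from $\max(c-e,0)$-conforming explanations.*

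*(b) If $\mathcal P$ is $q$-valued with $q$ finite, then $\mathcal P_Y$ is identifiable from $d$-conforming explanations iff $\mathcal P$ is covered by countably many closed $\mathcal A_d$-codes for $\mathcal P$.*

*(c) If $\mathcal P$ is uncountable and $\mathcal P_Y$ has critical density $\delta$ for readers, then its critical accuracy for readers is $(1+\delta)/2$.*

*(d) If $\mathcal P$ is uncountable and $q$-valued, then no team of $k$ readers identifies $\mathcal P_Y$ from $1/\min(q,k+1)$-accurate explanations.*

**Proof of Corollary 3:** For each kind of explanation, the pairs $(f,t)$ such that $f\in\mathcal P$ and $t$ is a text for an explanation of $f$ form an analytic set. Programs for explanations and programs for their texts can be effectively converted into one another. Apply Theorem 5 to these countably many sets and to all $k$, and join the oracles.

The proofs in Section 3 relativize to any oracle. Part (a) now follows from Corollary 1. Part (b) follows from Theorem 3, since every sequence of closed sets has trees that are uniformly recursive in some oracle. Finally, a finite team of ordinary machines with a fixed oracle identifies only countably many functions. So (c) and (d) follow from Corollary 2 and Theorem 4. $\square$

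## 4.3 The Need for an Oracle

The last result shows that Corollary 3(a) can fail for $Y=\emptyset$. It uses the theorem of Freivalds and Wiehagen [FW79] that one machine identifies every recursive function when also given an upper bound on some program for it.

**Proposition 1** *There is a class that belongs to $\mathbf{Ap}^d\mathbf{Ex}$ for every $d>0$, but that no reader identifies from $(c,e)$-conforming explanations when $e>0$.*

**Proof of Proposition 1:** Call a function or string *sparse* if, for every $n$, it has at most $\sqrt n$ nonzero values below $n$.

Given a sparse string $\rho$ and a finite set $I$, extend $\rho$ to $f_{\rho,I}$ as follows. For each $p\in I$ in turn, search for an $x$ in the domain of $\varphi_p$ that lies beyond the current string and is large enough to preserve sparseness. Extend by zeros up to $x$, and put $\varphi_p(x)+1$ at $x$. Finally, continue with zeros.

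A program for $f_{\rho,I}$ can be computed from $\rho$ and $I$. Let $H(a)$ be the largest of these programs over all $\rho$ with code at most $a$ and all $I\subseteq[0,a]$. Then $H$ is recursive and nondecreasing.

Let $\mathcal C$ consist of the sparse recursive $f$ with the following property: whenever $\varphi_p$ is an infinite subfunction of $f$, some program for $f$ is at most $\max(f(0),H(p))$. By [FW79], $\mathcal C\in\mathbf{Ap}^d\mathbf{Ex}$ for every $d>0$.

Every sparse string $\rho$ extends to a member of $\mathcal C$. To see this, let $a$ be its code, and let $I$ be the set of $p\le a$ such that $\varphi_p$ has infinite domain. Then $f_{\rho,I}$ is total and has a program at most $H(a)$. Every program for an infinite subfunction of it exceeds $a$.

Suppose an ordinary machine identifies $\mathcal C$. Every sparse string extends to two different members of $\mathcal C$, so the machine changes its mind on some sparse extension of that string. By the recursion theorem, there is a program $i$ that sets $\varphi_i(0)=i$ and then repeatedly extends itself by searching for such a mind change. Then $\varphi_i\in\mathcal C$, and the machine diverges on it. Hence $\mathcal C\notin\mathbf{Ex}$.

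When $e>0$, the zero function is a $(c,e)$-conforming explanation of every sparse function. A reader for $\mathcal C$, given a fixed program for the zero function, would therefore place $\mathcal C$ in $\mathbf{Ex}$. $\square$

# 5 Conclusions

When an explanation is used through its predictions, its value to a single learner is determined by the rate of right predictions minus the rate of wrong ones. For boundedly many outcomes, it suffices for learning exactly when the possible phenomena can be effectively sorted into codes of large enough distance. It can help a team of $k$ only if its accuracy exceeds both chance and $1/(k+1)$. For analytic classes, the same conclusions hold for explanations given as programs, relative to every sufficiently strong oracle.

Two limitations suggest further work. First, the oracle in Theorem 5 depends on the class, and the theorem says little about countable classes, which a suitable oracle can simply list. Proposition 1 rules out dropping the oracle altogether, but it would be useful to know broad conditions under which it is unnecessary.

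Second, we have treated exact identification of functions. Jain and Sharma also consider uniform density, behaviorally correct inference and language learning, and exchange laws for those settings are not established here. For languages there is a new difficulty, since positive data never reveal that an explanation has admitted a string outside the language.
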